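\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\begin{document}

\title{Feasibility of large flows in linear networks:
quiver semistability and Brascamp--Lieb polytopes
in randomized polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Determinant tests for network flow use matrices whose size grows with
the flow value, so they are efficient only for small flows. We show how
to run a rank test of this kind implicitly, in time polynomial in the
logarithm of the flow value. The method applies to networks with a
vector space at each vertex and a matrix on each edge. For these,
feasibility is King's semistability of a quiver representation, and the
general algorithms known to us are pseudo-polynomial in the supplies.
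We decide feasibility for supplies written in binary in randomized
polynomial time: with zero error over finite fields, and with
exponentially small error over the rationals. Consequently, exact
membership, separation and linear optimization for Brascamp--Lieb
polytopes of rational maps of arbitrary ranks have randomized
polynomial-time algorithms.
\end{abstract}

\section{Introduction}

A basic question about a flow network is whether given supplies and
demands can be met. The algebraic way to answer it is to test a
polynomial for being nonzero. Lingas and Persson \cite{LP12} do so with
a sum over systems of $k$ walks, where $k$ is the flow value. In
characteristic two, intersecting systems cancel, and the sum is a
truncation of the determinant of a $k\times k$ matrix of walk sums. They
obtain an $RNC^2$ algorithm for minimum-cost flows of logarithmic value
with polynomially bounded costs. Some limit on the flow value is built
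into tests of this kind, since each unit of supply needs a row of its
own (see also \cite{GS13,KUW86}).

For ordinary networks, combinatorial algorithms take over when the flow
is large. This is not so for \emph{linear networks}, also called quiver
representations. Here each vertex $v$ has a vector space $M_v$ and an
integer supply $\theta_v$, and each edge $e=(u,v)$ has a linear map
$A_e:M_u\to M_v$. The supplies are \emph{feasible} if
$\sum_v\theta_v\dim M_v=0$ and
\[
 \sum_v\theta_v\dim S_v\le 0
\]
for all subspaces $S_v\subseteq M_v$ such that $A_eS_u\subseteq S_v$ for
every edge $e=(u,v)$. This is King's semistability condition \cite{K94}.
If all spaces are lines and all maps are nonzero, it is Gale's cut
condition for the existence of a flow \cite{G57}. Over $\mathbb C$, it
holds exactly when changes of bases can achieve the conservation law
\[
 \sum_{e\text{ leaving }v}A_e^*A_e-\sum_{e\text{ entering }v}A_eA_e^*
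 =\theta_vI
\]
at all vertices with arbitrarily small error \cite{K94}.

The case of a star is already important. Given surjective linear maps
$B_i:\mathbb R^{r_0}\to\mathbb R^{r_i}$ and exponents $p_i\ge0$, the
Brascamp--Lieb inequality
\[
 \int\prod_i f_i(B_iy)^{p_i}\,dy\le C\prod_i\Big(\int f_i\Big)^{p_i}
 \qquad (f_i\ge 0)
\]
holds with a finite constant $C$ if and only if $\sum_ip_ir_i=r_0$ and
$\dim W\le\sum_ip_i\dim B_iW$ for all subspaces $W$ \cite{BCCT08}. The
vectors $p$ with this property form the \emph{Brascamp--Lieb polytope}.
Garg, Gurvits, Oliveira and Wigderson \cite{GGOW18} decide membership in
time polynomial in the input length and in the common denominator of the
$p_i$. That denominator is the supply at the center of the star, so this
too is an algorithm for small flows. To our knowledge, it has remained
open whether time polynomial in the input length alone is possible.

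In this paper, we remove the restriction to small flows, at the price of
randomization. For a linear network over a finite field with supplies in
binary, we decide feasibility and find a most violated family of
subspaces in expected polynomial time. The graph may have cycles. For
rational matrices, we decide feasibility and find the dimensions of such
a family in polynomial time, with exponentially small error probability.
With the same kind of guarantee, one can then minimize a linear cost
over the feasible supplies, and solve membership, separation and linear
optimization exactly for Brascamp--Lieb polytopes. For maps of rank one,
that is, for base polytopes of linear matroids on $n$ elements, a
simpler variant tests a point with denominator $Q$ in
$O(n^\omega\log(nQ))$ operations over a field with at least $4n^2Q$
elements.

The test concerns a linear system with exponentially many unknowns. We
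build it by repeated doubling: two copies of the current system are
joined by polynomially many random equations. Only a projection of
polynomial dimension of the solution space has to be stored. The
difficulty is that such a system is far from generic, and any defect in
it seems to double in every round. Our main lemma shows that the new
equations bring the defect back to its previous bound.
\par\vskip 3pt\noindent
{\bf Related work.}
For acyclic networks, determinants of walk sums span the semi-invariants
\cite{DW00,DZ01,SV01}. Hence feasibility reduces to the noncommutative
rank of a matrix whose size is proportional to the supplies, and this
rank is computable in polynomial time \cite{GGOW20,IQS18}.
Pseudo-polynomial algorithms for semistability are given by Huszar
\cite{H21} and by Iwamasa, Oki and Soma \cite{IOS24}. The latter authors
point out the connection with flows, and solve the case of maps of rank
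one in strongly polynomial time. Brascamp--Lieb polytopes of rank one
are matroid base polytopes \cite{B98}, where membership was settled by
Cunningham \cite{C84}. For rank two, see \cite{FSG23} for approximate
membership and \cite{HIOS23} for exact optimization.

Detecting subrepresentations by maps into a generic representation, and
the underlying dimension count, go back to Schofield \cite{S92} and
Crawley-Boevey \cite{CB96}. The property that replaces genericity here
is a form of subspace design \cite{GK16}. Chatterjee, Ghosh, Gurjar, Raj
and Thierauf \cite{CGGRT26} used designs of polynomial dimension to put
bipartite matching in NC (see also \cite{KS26}), and Lemma
\ref{lem:read} is in the same spirit. Reading the supplies bit by bit
resembles capacity scaling \cite{EK72}. Our contribution is a design of
exponential dimension with which one can compute in polynomial time.
\par\vskip 3pt\noindent
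{\bf Organization.}
Section 2 fixes the notation. Section 3 constructs the designs, and
Section 4 uses them to optimize over the subspaces of one vector space.
Section 5 reduces linear networks to that problem and derives the main
results. Section 6 gives the faster test for rank one.

\section{Terminology}

We write $[n]=\{1,\dots,n\}$. The finite field $F_q$ is assumed to be
given explicitly. For a vector space $E$, we denote its dual by $E^*$
and $E\oplus E$ by $E^2$. The annihilator of a subspace $G$ is $G^\perp$.
A \emph{complete flag} is a chain of subspaces with one member of each
codimension. We let $\omega>2$ be any constant such that $n\times n$
matrices can be multiplied in $O(n^\omega)$ field operations.

A family $S=(S_v)$ of subspaces in a linear network is \emph{closed} if
$A_eS_u\subseteq S_v$ for every edge $e=(u,v)$. Its \emph{surplus} is
$\theta(S)=\sum_v\theta_v\dim S_v$. Sums and intersections of closed
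families are closed, and
\[
 \theta(S+S')+\theta(S\cap S')=\theta(S)+\theta(S').
\]
Hence there is a unique smallest closed family of maximum surplus. We
call it the \emph{critical family}. The supplies are feasible if and
only if $\sum_v\theta_v\dim M_v=0$ and the critical family is zero. In
an input, the matrices are listed entry by entry, the dimensions are in
unary, and the supplies are in binary.

\section{Frames of exponential dimension}

In this section and the next, all spaces are over $F_q$. Fix positive
integers $n,r$ and an integer $\tau\ge\max\{32,nr\}$, and put
\[
 c=3\tau^2,\qquad g=4c,\qquad w=9c\tau,\qquad h=w-g.
\]
Then
\begin{equation}\label{eq:w}
 w>3c+2g(\tau+1)+1.
\end{equation}

A \emph{frame} $\cE$ consists of a space $E$ of dimension $N$, integer
\emph{centers} $m_1,\dots,m_n$ in $[w,N-w]$, and for each $i\in[n]$ a
chain of subspaces
\[
 E_i(m_i-w)\supset E_i(m_i-w+1)\supset\dots\supset E_i(m_i+w),
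\]
where $E_i(\ell)$ has codimension $\ell$ in $E$. The \emph{dual frame}
$\cE^*$ has the space $E^*$, the centers $N-m_i$, and the subspaces
$E_i^*(\ell)=E_i(N-\ell)^\perp$.

A \emph{configuration} $u$ in a vector space consists, for each
$i\in[n]$, of at most $r$ linearly independent vectors $u_{ij}$. Each of
them has an integer \emph{level} $\ell_{ij}\in[m_i-w,m_i+w]$. Vectors
with different indices $i$ may be dependent. We call the pairs $(i,j)$
\emph{slots}; there are at most $\tau$ of them. Let $\rk u$ be the
dimension of the span of all the vectors, and let
$\wt u=\sum\ell_{ij}$. The \emph{slack} of $u$ with respect to $\cE$ is
\[
 N\rk u-\wt u.
\]
A configuration in $E$ \emph{lies in} $\cE$ if
$u_{ij}\in E_i(\ell_{ij})$ for all slots. The frame is
\emph{$a$-spread} if every configuration lying in it has slack at least
$-a$. It is \emph{good} if both $\cE$ and $\cE^*$ are $c$-spread. Note
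that $c$ does not depend on $N$.

Let $u$ be a configuration in a space $T$. The requirements
$\varphi(u_{ij})\in E_i(\ell_{ij})$ amount to $\wt u$ linear equations
on a linear map $\varphi:T\to E$. We call $u$ \emph{free} if these
equations are independent.

\begin{lemma}\label{lem:dep}
Suppose that $\cE^*$ is $c$-spread and that $u$ is not free. Then there
is a configuration $u'$ of slack at most $c$ on a nonempty subset of the
slots of $u$, with the same levels, such that each $u'_{ij}$ is a linear
combination of vectors $u_{ik}$ with $\ell_{ik}\ge\ell_{ij}$.
\end{lemma}
\begin{proof}
A dependence among the equations gives functionals
$\psi_{ij}\in E_i(\ell_{ij})^\perp$, not all zero, with
$\sum u_{ij}\otimes\psi_{ij}=0$. For each $i$, scan the slots in order
of nondecreasing level. Keep the slot $(i,k)$ if $\psi_{ik}$ is outside
the span of the functionals kept so far for this $i$. Otherwise, write
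$\psi_{ik}=\sum_j\lambda_j\psi_{ij}$ in terms of those functionals, add
$\lambda_ju_{ik}$ to the vector in each kept slot $(i,j)$, and discard
the slot $(i,k)$.

The resulting vectors $u'_{ij}$ have the stated form and are independent
for each $i$. Some number $p\ge1$ of slots is kept, and
$\sum u'_{ij}\otimes\psi_{ij}=0$ over these slots. The kept functionals,
with the levels $N-\ell_{ij}$, form a configuration $\psi$ lying in
$\cE^*$. Thus
\[
 N\rk\psi-(Np-\wt u')\ge-c.
\]
The vanishing sum says that a product of two matrices with inner
dimension $p$ is zero, so $\rk u'+\rk\psi\le p$. Together these
inequalities give $N\rk u'-\wt u'\le c$.
\qed\end{proof}

\begin{lemma}\label{lem:split}
Suppose that $\cE$ is $c$-spread. If a configuration $u$ in $E^2$
satisfies $u_{ij}\in E_i(\ell_{ij})^2$ for all slots, then
$N\rk u-\wt u\ge-2c$.
\end{lemma}
\begin{proof}
For each $i$, scan the slots in order of nonincreasing level. By
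subtracting combinations of earlier vectors, arrange that the nonzero
first components are independent. This preserves the span and the
memberships. The nonzero first components form a configuration $u^1$
lying in $\cE$. The second components of the remaining vectors form
another one, $u^2$. Projecting the span of $u$ to the first component
shows that $\rk u^1+\rk u^2\le\rk u$. Also, $\wt u^1+\wt u^2=\wt u$. Now
add the lower bounds on the two slacks.
\qed\end{proof}

We need two counting estimates. A \emph{pattern} is a nonempty
configuration that spans $F_q^t$ for some $t$, with each slot marked
either \emph{deep} or \emph{shallow}.

\begin{lemma}\label{lem:count}
(a) For given centers, there are at most $4^{-n}q^{2\tau^2}$ patterns.

(b) Let $y_1,\dots,y_k$ be independent vectors in some space. For a
uniformly random complete flag, the probability that every $y_j$ lies
in the member of a prescribed codimension $\ell_j$ is at most
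$4q^{-\sum\ell_j}$.
\end{lemma}
\begin{proof}
(a) There are at most $\tau$ choices of $t$. Each of the at most $\tau$
possible slots is absent or has a vector, a level and a mark. This gives
at most $1+2(2w+1)q^\tau\le5wq^\tau$ choices per slot. So $4^n$ times
the number of patterns is at most $(40wq^\tau)^\tau$. Finally,
$40w=1080\tau^3\le2^\tau$ for $\tau\ge32$.

(b) Take the member of codimension $\ell$ to be the kernel of the first
$\ell$ rows of a uniformly random invertible matrix. For a uniformly
random square matrix, the required equations hold with probability
exactly $q^{-\sum\ell_j}$. Such a matrix is invertible with probability
at least $\prod_{k\ge1}(1-2^{-k})>1/4$.
\qed\end{proof}

We now define the doubling operation. For a frame $\cE$, let
\[
 b_i=m_i-h,\quad d_i=m_i+h,\quad H_i=E_i(b_i),\quad G_i=E_i(d_i).
\]
Let $m'_i$ be integers with $|m'_i-2m_i|\le1$. By (\ref{eq:w}), every
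$\ell\in[m'_i-w,m'_i+w]$ satisfies
\begin{equation}\label{eq:margin}
 2b_i+(w-2g-1)\le\ell\le2(d_i-g).
\end{equation}
Choose independent, uniformly random complete flags in the spaces
$H_i^2/G_i^2$, which have dimension $4h$. Let $E'_i(\ell)$ be the
preimage in $H_i^2$ of the member of codimension $\ell-2b_i$. This
defines a frame $\cE'$ on $E^2$ with centers $m'_i$. We call it a
\emph{random doubling} of $\cE$.

\begin{lemma}\label{lem:double}
A random doubling of a good frame is good with probability at least
$1-4q^{-\tau^2}$.
\end{lemma}
\begin{proof}
Taking annihilators shows that the dual of a random doubling of $\cE$ is
a random doubling of $\cE^*$. So it suffices to prove that $\cE'$ is
$c$-spread with probability at least $1-2q^{-\tau^2}$.

Consider a pattern $u$ in $F_q^t$ for the centers $m'_i$. Its slack with
respect to $\cE'$ is $\sigma=2Nt-\wt u$. A \emph{realization} of $u$ is
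an injective linear map $f:F_q^t\to E^2$ such that, for each $i$,
\begin{itemize}
\item the images of the deep vectors $u_{ij}$ lie in $G_i^2$, and
\item the images of the shallow vectors $u_{ij}$ lie in $H_i^2$ and are
independent modulo $G_i^2$.
\end{itemize}
This notion does not depend on the new random flags. A realization
\emph{survives} if $f(u)$ lies in $\cE'$. By Lemma \ref{lem:count}(b),
it does so with probability at most
\begin{equation}\label{eq:survive}
 4^nq^{-\sum_{\rm shallow}(\ell_{ij}-2b_i)}.
\end{equation}

Every nonempty configuration lying in $\cE'$ yields a surviving
realization of a pattern with the same slack. Indeed, for each $i$, mark
as shallow a maximal subset of its vectors that is independent modulo
$G_i^2$. Subtract combinations of these from the other vectors to move
them into $G_i^2$, which is contained in every $E'_i(\ell)$. Then choose
a basis of the span.

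For $\eta\in\{0,g\}$, let $u^{(\eta)}$ consist of the vectors of $u$,
with level $d_i-g$ on deep slots and level $b_i-\eta$ on shallow slots.
These are valid levels for the old frame $\cE$, and the deep level is
the larger one. Both components of a realization solve the equations of
$u^{(\eta)}$. Hence, if $u^{(\eta)}$ is free with respect to $\cE$, then
$u$ has at most $q^{2Nt-2\wt u^{(\eta)}}$ realizations. Multiply this by
(\ref{eq:survive}) and use the upper bound in (\ref{eq:margin}) on the
deep slots. We obtain
\begin{equation}\label{eq:moment}
 \Pr[u\text{ has a surviving realization}]\le4^nq^{\sigma+2\eta\tau}
 \quad\text{if $u^{(\eta)}$ is free.}
\end{equation}
We use this estimate twice.

\smallskip\noindent\emph{Step 1: a weaker bound.}
We claim that $u^{(g)}$ is free whenever $u$ has a realization $f$.
Otherwise, Lemma \ref{lem:dep} gives a nonempty configuration $u'$ of
slack at most $c$ with respect to $\cE$. Its deep vectors are
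combinations of deep vectors of $u$ with the same index $i$. So $f$ maps
them into $G_i^2$, and it maps the shallow ones into $H_i^2$. We may
therefore raise all levels by $g$ and apply Lemma \ref{lem:split} to
$f(u')$. Since $f$ is injective, this gives $c-g\ge-2c$, which is false.

Apply (\ref{eq:moment}) with $\eta=g$ to all patterns that have a
realization and satisfy $\sigma<-c-2g\tau$. By Lemma \ref{lem:count}(a),
the frame $\cE'$ is $(c+2g\tau)$-spread, except with probability at most
$q^{2\tau^2-c}=q^{-\tau^2}$.

\smallskip\noindent\emph{Step 2: restoring the bound $c$.}
Suppose that $\cE'$ is $(c+2g\tau)$-spread and that $u$ has a surviving
realization $f$. We claim that $u^{(0)}$ is free. Otherwise, take $u'$
from Lemma \ref{lem:dep} again. If $u'$ has a deep slot, raise only the
deep levels by $g$. Lemma \ref{lem:split} then gives the same
contradiction as before.

So all slots of $u'$ are shallow and have the levels $b_i$. Each
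$f(u'_{ij})$ is a combination of vectors $f(u_{ik})$, and these lie in
$E'_i(m'_i-w)$ because $f$ survives. With the levels $m'_i-w$, the
configuration $f(u')$ thus lies in $\cE'$. By the lower bound in
(\ref{eq:margin}), its slack with respect to $\cE'$ is at most
\[
 2(N\rk u'-\wt u')-(w-2g-1)\le2c-(w-2g-1).
\]
By (\ref{eq:w}), this is less than $-c-2g\tau$, a contradiction.

Whether $u^{(0)}$ is free depends only on $u$ and $\cE$. Apply
(\ref{eq:moment}) with $\eta=0$ to all patterns for which $u^{(0)}$ is
free and $\sigma<-c$. The unconditional probability that one of them has
a surviving realization is at most $q^{-\tau^2}$. If neither this event
nor the exceptional event of Step 1 occurs, then $\cE'$ is $c$-spread.
\qed\end{proof}

Let $R\ge2$ be an integer and let $x_1,\dots,x_n\in[1/R,1-1/R]$. We
define frames $\cE_0,\cE_1,\dots$, where $\cE_j$ has dimension
$N_j=2^jR(w+1)$ and centers $\lfloor x_iN_j\rfloor$. These centers lie
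in $[w,N_j-w]$. The chains of $\cE_0$ are taken from independent,
uniformly random complete flags in $F_q^{N_0}$, and $\cE_{j+1}$ is a
random doubling of $\cE_j$.

\begin{theorem}\label{thm:frame}
The frame $\cE_J$ is good with probability at least
$1-4(J+1)2^{-\tau^2}$.
\end{theorem}
\begin{proof}
A pattern $u$ in $F_q^t$ admits at most $q^{N_0t}$ injective maps into
$F_q^{N_0}$. Each image lies in $\cE_0$ with probability at most
$4^nq^{-\wt u}$. Summing over the patterns of slack below $-c$, we see
that $\cE_0$ fails to be $c$-spread with probability at most
$q^{-\tau^2}$. The same holds for its dual. Now apply Lemma
\ref{lem:double} $J$ times.
\qed\end{proof}

\section{Finding a subspace of maximum gain}

A \emph{weighted arrangement} consists of the space $V=F_q^r$, subspaces
$K_1,\dots,K_n$ with $K_1=V$, and rational weights
$x_i\in[1/R,1-1/R]$ with a common denominator $Q$. The \emph{gain} of a
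subspace $W\subseteq V$ is
\[
 \gamma(W)=\sum_ix_i\dim(W\cap K_i)-\dim W.
\]
We assume in this section that the gain has a unique maximizer $W^*$.
Put
\[
 \tau=\max\{32,nr,\lceil\log_2Q\rceil\},\qquad
 J=\lceil\log_2(2\tau Q)\rceil\le2\tau,
\]
and consider the frames $\cE_0,\dots,\cE_J$ for these weights.

For any one of these frames, let $\cH$ be the space of linear maps
$\varphi:V\to E$ with $\varphi(K_i)\subseteq H_i$ for all $i$. The
\emph{trace} of $\varphi\in\cH$ is the tuple of induced maps
$K_i\to H_i/G_i$. Let $L$ be the space of all traces. Although $\cH$
may have exponential dimension, a trace has at most $2h\tau$
coordinates.

\begin{lemma}\label{lem:eval}
Given the random matrices defining the flags, a basis of $L$ and the
number $\dim\cH$ for $\cE_J$ can be computed in time polynomial in
$\tau$, $R$ and $\log q$.
\end{lemma}
\begin{proof}
For $\cE_0$, use Gaussian elimination on a system with $rN_0$ unknowns.
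Consider a doubling from $\cE$ to $\cE'$, and use primes for the objects
of $\cE'$. We have
\[
 G_i^2\subseteq G'_i\subseteq H'_i\subseteq H_i^2.
\]
Thus $\cH'$ consists of those pairs in $\cH^2$ whose pair of traces maps
each $K_i$ into $H'_i/G_i^2$. Let $\widetilde L\subseteq L^2$ be the
subspace defined by these conditions. Then $L'$ is the image of
$\widetilde L$ under reduction modulo the spaces $G'_i/G_i^2$, and
\[
 \dim\cH'=2\dim\cH-2\dim L+\dim\widetilde L.
\]
In coordinates, we multiply by the random invertible $4h\times4h$ matrix
for $i$, require the first $b'_i-2b_i$ coordinates to vanish, and retain
the next $2h$ coordinates. So each of the $J$ rounds is a Gaussian
elimination in dimension at most $4h\tau$.
\qed\end{proof}

From now on, $N,b_i,d_i,G_i,\cH$ and $L$ refer to $\cE_J$. Define
\[
 \Phi(W)=\sum_ib_i\dim(W\cap K_i)-N\dim W.
\]
Since $0\le x_iN-b_i\le w$, we have
$N\gamma(W)-w\tau\le\Phi(W)\le N\gamma(W)$. Distinct gains differ by at
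least $1/Q$, and $N/Q\ge4w\tau$. Therefore
\begin{equation}\label{eq:gap}
 \Phi(W^*)-\Phi(W)\ge3w\tau>c+2h\qquad\text{for all }W\ne W^*.
\end{equation}
Counting unknowns and equations for the maps that factor through $V/W$
gives
\begin{equation}\label{eq:cert}
 \dim\cH\ge Nr-\sum_ib_i\dim K_i+\Phi(W)\qquad\text{for all }W.
\end{equation}
This holds whether or not the frame is good. By (\ref{eq:gap}), equality
in (\ref{eq:cert}) certifies that $W=W^*$.

\begin{lemma}\label{lem:read}
If $\cE_J$ is good, then equality holds in (\ref{eq:cert}) for $W^*$,
and
\[
 W^*=\{y\in V:\ \varphi(y)\in G_1\text{ for all }\varphi\in\cH\}.
\]
\end{lemma}
\begin{proof}
Let $\varphi\in\cH$ and $W=W^*\cap\ker\varphi$. Bases of the spaces
$\varphi(W^*\cap K_i)$, with the levels $b_i$, form a configuration
lying in $\cE_J$. It has $\dim(W^*\cap K_i)-\dim(W\cap K_i)$ vectors of
index $i$, and its rank is at most $\dim W^*-\dim W$. Hence its slack is
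at most $\Phi(W)-\Phi(W^*)$. The slack is also at least $-c$, so $W=W^*$
by (\ref{eq:gap}). Thus every map in $\cH$ vanishes on $W^*$.

Next, choose bases of the spaces $(K_i+W^*)/W^*$ and give them the
levels $b_i$. We claim that this configuration in $V/W^*$ is free, and
stays free if the level of one vector of index $1$ is raised to
$d_1=b_1+2h$. Otherwise, Lemma \ref{lem:dep} gives a nonempty
configuration of slack at most $c$. Write its span as $W/W^*$, where
$W\supsetneq W^*$. Since $W\cap(K_i+W^*)=(W\cap K_i)+W^*$, it has at
most $\dim(W\cap K_i)-\dim(W^*\cap K_i)$ vectors of index $i$. Its slack
is therefore at least $\Phi(W^*)-\Phi(W)-2h>c$, a contradiction.

By the first paragraph, $\cH$ is the solution space for the levels
$b_i$. Freeness gives equality in (\ref{eq:cert}). If $y\notin W^*$,
include $y+W^*$ in the basis of $K_1/W^*=V/W^*$ and raise its level. The
solution space loses $2h>0$ dimensions, so some $\varphi\in\cH$ has
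$\varphi(y)\notin G_1$.
\qed\end{proof}

\begin{theorem}\label{thm:gain}
For a weighted arrangement over $F_q$ with a unique subspace of maximum
gain, that subspace can be found with zero error in expected time
polynomial in $n$, $r$, $R$, $\log Q$ and $\log q$.
\end{theorem}
\begin{proof}
Sample the random matrices and apply Lemma \ref{lem:eval}. Let $W$ be
the common kernel of the first components $V\to H_1/G_1$ of the elements
of a basis of $L$. Output $W$ if it gives equality in (\ref{eq:cert}),
and otherwise start again. Any output is correct. By Theorem
\ref{thm:frame} and Lemma \ref{lem:read}, a trial fails with probability
at most $4(2\tau+1)2^{-\tau^2}<1/2$.
\qed\end{proof}

\section{Feasibility of large flows is in randomized polynomial time}

The next reduction makes $R$ polynomial, however unequal the supplies
are. The supplies affect only the precision $Q$.

\begin{lemma}\label{lem:red}
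Finding the critical family of a linear network over $F_q$ reduces in
polynomial time to finding the unique subspace of maximum gain in a
weighted arrangement, with $R$ polynomial in the total dimension and the
number of edges.
\end{lemma}
\begin{proof}
First remove the loops. Replace a loop $e$ at $v$ by a copy $v'$ of $v$
with supply zero, an identity edge $(v,v')$, and an edge $(v',v)$ with
the map $A_e$. This does not change the critical family on the original
vertices.

Let $V=\bigoplus_vM_v$ have dimension $r\ge1$, and let $\mu$ be the
number of edges. Replace each $\theta_v$ by $(r+1)\theta_v-1$. The
original critical family is now the only closed family of maximum
surplus. With the new supplies, put
\[
 \lambda=r\max_v|\theta_v|+1,\qquad \Lambda=2\lambda(\mu r+1),\qquad
 Q=2\Lambda.
\]
The arrangement consists of the following subspaces:
\begin{itemize}
\item $V$ itself, with weight $1/2$;
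\item each $M_v$, with weight
$(\Lambda-\lambda\operatorname{outdeg}(v)+\theta_v)/Q$;
\item for each edge $e=(u,v)$, the subspace
$\Gamma_e=\{y+A_ey:y\in M_u\}$, with weight $\lambda/Q$.
\end{itemize}
The weights of the second kind lie in $[1/4,3/4]$, so we can take
$R=4(\mu r+1)$.

For a subspace $W\subseteq V$, let $W_v=W\cap M_v$. Then
\begin{align*}
 Q\gamma(W)={}&\sum_v\theta_v\dim W_v
   -\Lambda\Big(\dim W-\sum_v\dim W_v\Big)\\
  &+\lambda\sum_{e=(u,v)}\big(\dim(W\cap\Gamma_e)-\dim W_u\big).
\end{align*}
If $W\ne\bigoplus_vW_v$, this is less than
$\lambda-\Lambda+\lambda\mu r<0$. If $W=\bigoplus_vW_v$, then
\[
 \dim(W\cap\Gamma_e)=\dim\{y\in W_u:A_ey\in W_v\}\le\dim W_u,
\]
with equality exactly when $A_eW_u\subseteq W_v$. In this case,
$Q\gamma(W)$ equals the surplus if $(W_v)$ is closed, and is negative
otherwise. Since $\gamma(0)=0$, the unique maximizer is the direct sum
of the critical family.
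\qed\end{proof}

Lemma \ref{lem:red} and Theorem \ref{thm:gain} give the first main
result.

\begin{theorem}\label{thm:finite}
For a linear network over a finite field with integer supplies in
binary, the critical family can be found with zero error in expected
polynomial time. In particular, semistability of quiver representations
over finite fields, with binary weights, is in ZPP.
\end{theorem}

For rational matrices, we work modulo a random prime, as in Koiran's
treatment of polynomial systems \cite{Ko96}. We use the following
consequence of the arithmetic Nullstellensatz \cite[Theorem 1]{KPS01}.
Suppose that $k$ integer polynomials in $\nu$ variables, of degree at
most two and with coefficients of at most $\beta$ bits, have no common
complex zero. Then the ideal that they generate over $\mathbb Z$
contains a nonzero integer of at most $2^{O(\nu)}(\beta+\log k)$ bits.

\begin{theorem}\label{thm:rational}
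For a linear network with rational matrices and integer supplies in
binary, the dimensions of the spaces in the critical family are the same
over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. They can be computed with
error probability at most $\varepsilon$ in time polynomial in the input
length and $\log(1/\varepsilon)$. In particular, semistability of
rational quiver representations, with binary weights, is in BPP.
\end{theorem}
\begin{proof}
Multiply each matrix by a positive integer to make it integral. This
preserves the closed families. Let $S$ be the critical family over
$\mathbb C$. By uniqueness, it is fixed by every field automorphism of
$\mathbb C$. The entries of its reduced echelon bases are therefore
rational, which proves the first assertion.

Write $r_v=\dim M_v$ and $r=\sum_vr_v$. Over any field, a closed family
with dimensions $(s_v)$ exists if and only if the system
\[
 Y_vZ_v=I_{s_v}\quad\text{for all }v,\qquad
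 A_eZ_u=Z_vX_e\quad\text{for all }e=(u,v)
\]
has a solution. Here the unknown matrices $Z_v$, $Y_v$ and $X_e$ have
sizes $r_v\times s_v$, $s_v\times r_v$ and $s_v\times s_u$. Call a prime
$p$ \emph{bad} if one of these systems is solvable over $F_p$ but not
over $\mathbb C$. A bad prime divides the integer that the
Nullstellensatz provides for that system. There are at most $2^r$
systems, so there are at most $2^{z^{O(1)}}$ bad primes, where $z$ is
the input length. A random prime with a suitable number of bits,
polynomial in $z$ and $\log(1/\varepsilon)$, is thus bad with
probability at most $\varepsilon/2$. We can sample it in polynomial time
with failure probability at most $\varepsilon/2$.

Let $p$ be a prime that is not bad, and compute the critical family $S'$
over $F_p$ by Theorem \ref{thm:finite}. The lattices
$S_v\cap\mathbb Z^{r_v}$ are direct summands of $\mathbb Z^{r_v}$, and
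the matrices map them into one another. So they reduce modulo $p$ to a
closed family with the dimensions of $S$. Conversely, some closed family
over $\mathbb C$ has the dimensions of $S'$. Hence the two maximum
surpluses agree. Minimality on both sides now gives
$\dim S'_v=\dim S_v$ for all $v$.

For a worst-case time bound, replace $\varepsilon$ by $\varepsilon/2$
above and stop after $O(\log(1/\varepsilon))$ trials in Theorem
\ref{thm:gain}.
\qed\end{proof}

We next introduce costs. Fix the spaces and the matrices, and let the
supplies vary over real vectors. The feasible ones form a polyhedral
cone $\Theta$, since only finitely many dimension vectors occur.

\begin{corollary}\label{cor:cost}
Given a linear network over a finite field or over $\mathbb Q$, a
rational linear cost can be minimized exactly over the intersection of
$\Theta$ with an explicitly given rational polyhedron, in randomized
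polynomial time with exponentially small error probability. Emptiness
and unboundedness are detected as well.
\end{corollary}
\begin{proof}
The cone $\Theta$ is defined by constraints with integer coefficients
between $0$ and $\sum_v\dim M_v$. Given a rational vector $\theta$,
check the explicit constraints and the equation
$\sum_v\theta_v\dim M_v=0$. Then clear denominators and compute the
dimensions $(s_v)$ of the critical family. If they are all zero, then
$\theta\in\Theta$. Otherwise, $\sum_vs_v\theta_v\le0$ is a valid
inequality for $\Theta$ that $\theta$ violates.

For a rational polyhedron with a known bound on the encoding length of
each defining inequality, exact optimization reduces in polynomial time
to exact separation \cite[Theorem 6.4.9]{GLS88}. A union bound over the
polynomially many calls controls the error.
\qed\end{proof}

This problem includes ordinary minimum-cost flow. Use one-dimensional
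spaces and identity maps, and replace each edge $e=(u,v)$ by edges
$(u,e')$ and $(e'',v)$. The flow on $e$ is then the variable
$\theta_{e''}=-\theta_{e'}$, which can be given a capacity and a cost.

\begin{corollary}\label{cor:bl}
For rational surjective maps $B_1,\dots,B_n$ of arbitrary ranks, exact
membership, separation and linear optimization for the Brascamp--Lieb
polytope can be solved in randomized polynomial time with exponentially
small error probability. All numbers, including the rational exponents,
are written in binary.
\end{corollary}
\begin{proof}
Take a star with the edge $B_i$ from the center to leaf $i$. Give the
center supply $1$ and leaf $i$ supply $-p_i\le0$. For a given subspace
$W$ at the center, the largest surplus is $\dim W-\sum_ip_i\dim B_iW$.
So the polytope is a section of $\Theta$, and Corollary \ref{cor:cost}
and its separation procedure apply.
\qed\end{proof}

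\section{Rank one in matrix multiplication time}

For rank one, a single column per element is enough to carry out the
doubling, because matroid polytopes are integral. We use three standard
facts \cite{F05}. A nonempty intersection of an integral base polytope
with an integral box is an integral base polytope. If $P$ is an integral
base polytope and $z$ is integral, then so is $z-P$. The intersection of
two integral base polytopes is an integral polytope.

\begin{theorem}\label{thm:one}
Let $A$ be an $r\times n$ matrix of rank $r$, with $n\ge2$, and let
$x\in[0,1]^n$ have common denominator $Q$. Suppose that the field has at
least $4n^2Q$ elements. Then membership of $x$ in the base polytope $P$
of the column matroid of $A$ can be tested in $O(n^\omega\log(nQ))$
arithmetic operations. Nonmembers are always rejected, and members are
accepted with probability at least $1/2$.
\end{theorem}
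\begin{proof}
Write $x=\sum_{j\ge1}2^{-j}e_j$ with $e_j\in\{0,1\}^n$. Put $y_0=0$ and
$y_j=2y_{j-1}+e_j$, so that $2^jx\in y_j+[0,1]^n$. With $1_B$ denoting
the incidence vector of $B$, let
\[
 \cB_j=\{B\subseteq[n]:\ y_j+1_B\in2^jP\}.
\]
Thus $\cB_0$ is the set of column bases of $A$. Let $J$ be least with
$2^J>nQ$. If $x\in P$, then $\cB_J\ne\emptyset$ by integrality. If
$x\notin P$, it violates a defining constraint with $0/1$ coefficients
by at least $1/Q$, so $\cB_J=\emptyset$.

We claim that $B\in\cB_j$ if and only if
\begin{equation}\label{eq:half}
 e_j+1_B=1_{B'}+1_{B''}
\end{equation}
for some $B',B''\in\cB_{j-1}$. Sufficiency follows from convexity. For
necessity, let $z=y_j+1_B$ and $P'=2^{j-1}P\cap(y_{j-1}+[0,1]^n)$. The
polytope $P'\cap(z-P')$ contains $z/2$, and hence an integral point
$z'$. The points $z'$ and $z-z'$ give $B'$ and $B''$.

Starting with $A_0=A$, construct $A_j$ from the columns $a_i$ of
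$A_{j-1}$ as follows. Draw $\alpha_1,\dots,\alpha_n$ independently from
a set of $4n^2Q$ field elements. Form the vectors
$f_i=(\alpha_ia_i,a_i)$ and $f'_i=(a_i,0)$. Reject if the $f_i$ with
$e_{ji}=1$ are dependent, and otherwise take the quotient by their span.
Column $i$ of $A_j$ is the image of $f'_i$ if $e_{ji}=1$, and of $f_i$
if $e_{ji}=0$. Reject if $A_j$ has more than $n$ rows. At the end,
accept if $A_J$ has full row rank. Each round takes $O(n^\omega)$
operations.

Let $\Delta_B$ be the determinant whose columns are the $f_i$ with
$(e_j+1_B)_i\ge1$ and the $f'_i$ with $(e_j+1_B)_i=2$. Up to a nonzero
factor, it is the maximal minor $\det A_j[B]$. Multilinearity gives
\[
 \Delta_B=\sum\pm\det A_{j-1}[B']\,\det A_{j-1}[B'']
 \prod_{i\in B'\setminus B''}\alpha_i,
\]
summed over the pairs of sets of the appropriate size that satisfy
(\ref{eq:half}). Different pairs give different monomials. By induction,
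a nonzero maximal minor of $A_j$ belongs to a set in $\cB_j$. So
nonmembers are rejected.

If $x\in P$, fix a set in $\cB_J$ and split it recursively by
(\ref{eq:half}). The resulting binary tree has fewer than $2nQ$ internal
nodes. If the minors at both children of a node are nonzero, then
$\Delta_B$ at the node is a nonzero polynomial of degree at most $n$ in
the fresh $\alpha_i$. By the DeMillo--Lipton--Schwartz--Zippel lemma
\cite{S80}, it vanishes with probability at most $1/(4nQ)$. With
probability at least $1/2$, none of these determinants vanishes, and the
algorithm accepts.
\qed\end{proof}

\section{Final remarks}

We have shown that the algebraic test for flows need not be confined to
small flow values. For ordinary networks, this does not improve the
sequential running time. For linear networks, it replaces a polynomial
dependence on the supplies by a polynomial dependence on their length.
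The doubling rounds are sequential, and polylogarithmic parallel time is
unlikely, since maximum flow with binary capacities is already
P-complete \cite{GSS82}.

Three questions remain. We do not know how to choose the flags
deterministically. Over the rationals, we obtain the dimensions of the
critical family but not its bases. Finally, our algorithm computes
neither the changes of bases in the conservation law nor the value of
the Brascamp--Lieb constant.

\end{document}
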